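# Learning curves of kernel ridge regression on the overlapping windows of a single time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time series is usually turned into regression data by sliding a window along it, so that consecutive samples share all but one of their entries. The exact high-dimensional theory of kernel methods assumes independent samples and does not apply to such data. We compute the asymptotic test error of kernel ridge regression with an inner-product kernel, trained on $n$ windows of length $d$ from one sequence of independent signs. For every polynomial sample size $n\ge d\,\mathrm{polylog}(d)$, every overlap pattern and every target with bounded fourth moment, the error is asymptotically that of $n$ independent samples. This includes the multiple-descent peaks at $n\asymp d^\ell$ for $\ell\ge2$, and the noise may be correlated over a whole window. Under the same conditions, ordinary leave-one-out and generalized cross-validation are consistent. The threshold is sharp up to logarithmic factors: at $n\asymp d$, the test error for a linear target need not concentrate at all.

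## 1 Introduction

Regression on lagged inputs is a basic tool for learning from sequential data. It underlies Volterra and Wiener models in system identification, and next-generation reservoir computing [GBGB21]. The training set is cut from one record, and the samples overlap heavily.

Let $(x_u)_{u\in\mathbb Z}$ be independent uniform signs, and let $X_t=(x_{t+1},\dots,x_{t+d})$ be the window at time $t$. We observe
$$y_t=f(X_t)+\varepsilon_t,\qquad t\in\mathcal T, \tag{WIN}$$
where $\mathcal T\subset\mathbb Z$ is a deterministic set of $n$ times. The main case is $\mathcal T=\{1,\dots,n\}$. Other choices give strided windows, multichannel series, or several independent records. The choice $\mathcal T=\{d,2d,\dots,nd\}$ gives independent samples.

Given a kernel $h(\langle u,v\rangle/d)$ and $\lambda\ge0$, kernel ridge regression (KRR) returns
$$\hat f(u)=\sum_{t\in\mathcal T}\alpha_t\,h(\langle X_t,u\rangle/d),\qquad \alpha=(H+\lambda I)^{-1}y,\qquad H_{ts}=h(\langle X_t,X_s\rangle/d). \tag{KRR}$$
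Its test error on a fresh window is $R=\|\hat f-f\|_{L^2}^2$.

For independent samples, $R$ is known at every polynomial scale. When $d^\ell\ll n\ll d^{\ell+1}$, KRR learns the components of $f$ of degree at most $\ell$ and no others [GMMM21, MMM22]. When $n\asymp d^\ell$, the error follows a curve governed by the Marchenko–Pastur law [HL22, Mis22, XHM+22].

These results apply to one record only if we keep one window in every $d$, which costs a full polynomial degree. It is not clear that the other windows can make up for this. Consecutive windows contain $n+d-1$ random signs in place of $nd$, and the labels can be nearly constant over stretches of length comparable to $d$. The question of this paper is: *what is the exact test error when all the overlapping windows are used?*

### 1.1 Summary of main results

Write $\mathsf P_\ell$ and $\mathsf P_{>\ell}$ for the projections onto the monomials of degree $\ell$ and of degree larger than $\ell$.

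**Learning curve.** For $d\,\mathrm{polylog}(d)\le n\le d^{O(1)}$, the test error is given by an explicit formula that depends on $\mathcal T$ only through $n$ (Theorem 1). It does not involve the autocorrelation of the labels or of the noise. *Beyond the linear scale, an overlapping window is worth as much as an independent sample, with no loss in the constant.*

**Cross-validation.** In the same range, leave-one-out and generalized cross-validation estimate the prediction error consistently (Theorem 2). *The neighbours of a held-out window do not bias the estimate, even when the residuals are strongly autocorrelated.*

**The linear scale.** For $n\asymp d$ consecutive windows, there is a linear target whose test error is not close to any deterministic sequence (Theorem 3). *At this scale no deterministic formula can hold for all targets.*

| Sample size | Test error with consecutive windows | Same as for independent samples? |
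|---|---|---|
| $n\asymp d$ | can remain random | no |
| $d^\ell\ll n\ll d^{\ell+1}$, with $n\ge d\,\mathrm{polylog}(d)$ | $\Vert\mathsf P_{>\ell}f\Vert_{L^2}^2$ | yes |
| $n\asymp d^\ell$, with $\ell\ge2$ | $\mathcal E_*-\sigma^2$, see (2) | yes |

*Table 1: The three regimes.*

Two features of the model deserve comment. The input is white binary noise, a standard excitation in system identification. Each window is then uniform on the hypercube, so that overlap is the only departure from the independent theory. The target, on the other hand, is essentially unrestricted. In particular, its high-degree part is a function of the same signs that generate the features, and cannot be treated as independent noise.

Section 2 states the results and outlines the argument. Section 3 discusses what remains open. All proofs are in the appendices.

### 1.2 Related work

The works cited above for independent samples are the closest to ours. The formula in Theorem 1 is theirs, and our contribution is its validity under overlap. Non-asymptotic versions and the consistency of generalized cross-validation, again for independent samples, are in [MS24].

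Bounds for dependent data usually rely on mixing [Yu94, BlZ19]. The resulting loss in sample size can sometimes be confined to a burn-in time [ZT22]. Such bounds hold up to constants at best, so they do not determine a learning curve.

Exact asymptotics under dependence are known mainly for linear models in the proportional regime. The papers [AZP24, MH24] treat ridge regression when the covariance factorizes into a temporal part and a feature part, and [AZP24] shows that generalized cross-validation fails there. Overlapping windows do not have such a covariance. The paper [MHA25] treats logistic regression under block dependence and $m$-dependence. Recently, [PBW26] gave proportional-limit results for next-generation reservoir computing with independent feature vectors and transferred them to widely separated windows. They note that ordinary overlapping windows are not covered. We know of no earlier exact learning curve for a nonlinear kernel on overlapping windows.

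The linear features of consecutive windows form a Hankel matrix, whose spectrum differs from that of a matrix with independent entries [BDJ06]. Stacking many *independent* Gaussian Hankel blocks restores the Marchenko–Pastur law [Lou16]. Polynomial features also form many Hankel blocks, but all of them are functions of one sequence.

For cross-validation on time series, the classical advice is to delete a buffer around the held-out point [BCN94]. The paper [BHK18] justifies omitting the buffer when the errors are uncorrelated. Theorem 2 does not need that condition.

Our proofs use leave-one-out arguments in the style of [BZ08, EK18], and inequalities for matrix chaos [HP93, BLNH25]. In Lemma 1 we group monomials into translation classes and take a Fourier transform along each class. Misiakiewicz and Mei [MM21] used this device to diagonalize convolutional kernels, with independent samples.

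## 2 Main results

### 2.1 Setting and assumptions

The monomials $Y_S(u)=\prod_{i\in S}u_i$, for $S\subseteq[d]$, form an orthonormal basis of $L^2(\{\pm1\}^d)$. There are $p_k=\binom dk$ of degree $k$. Two sets of times $T,T'$ are called *separated* if $|t-t'|\ge d$ for all $t\in T$ and $t'\in T'$. Their windows are then independent. All limits are taken as $d\to\infty$, and $f$, $\mathcal T$ and the noise may depend on $d$.

**Assumption 1 (Kernel at level $\ell$).** The function $h(s)=\sum_{j\ge0}a_js^j$ and the ridge $\lambda\ge0$ are fixed, with $a_j\ge0$ and $h(1)<\infty$. Moreover $a_0,\dots,a_\ell>0$ and
$$\zeta_\ell:=\lambda+\sum_{j>\ell}a_j>0 .$$

The Gaussian kernel satisfies this at every level, even with $\lambda=0$. The polynomial kernel $(1+s)^\ell$ satisfies it at level $\ell$ when $\lambda>0$.

**Assumption 2 (Target and noise).** We have $\|f\|_{L^4}=O(1)$. The noise is independent of $x$, with $\mathbb E\varepsilon_t=0$, $\mathbb E\varepsilon_t^2=\sigma^2$ and $\sup_t\mathbb E\varepsilon_t^4=O(1)$. Its restrictions to any two separated sets are independent.

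### 2.2 Test error beyond the linear scale

Set $\psi=n/p_\ell$ and $z=\zeta_\ell/a_\ell$. Let $\theta\in(0,1)$ be the unique solution of
$$\psi=\theta+\frac{z\theta}{1-\theta}, \tag{1}$$
and define
$$\mathcal E_*=\frac{(1-\theta)^2\|\mathsf P_\ell f\|_{L^2}^2+\|\mathsf P_{>\ell}f\|_{L^2}^2+\sigma^2}{1-\theta^2/\psi}. \tag{2}$$

**Theorem 1 (Test error of KRR on overlapping windows).** *There is an absolute constant $C_0$ with the following property. Fix $\ell\ge1$ and $\delta>0$, and let Assumptions 1 and 2 hold. If*
$$d^{\ell-1+\delta}\le n\le d^{\ell+1-\delta}\qquad\text{and}\qquad n\ge d(\log d)^{C_0},$$
*then for any deterministic sets $\mathcal T$ of size $n$,*
$$R+\sigma^2=\mathcal E_*+o_{\mathbb P}(1).$$

For $\delta\le1/2$, the ranges of consecutive levels meet. When all $a_j$ are positive, the theorem therefore covers every polynomial sample size above $d(\log d)^{C_0}$. If $\psi\to\infty$, it gives $R=\|\mathsf P_{>\ell}f\|_{L^2}^2+o_{\mathbb P}(1)$. For example, from a record of length $d^{\ell+1/2}$, KRR learns degree $\ell$ using all the windows, and only degree $\ell-1$ using disjoint ones.

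### 2.3 Cross-validation

Let $M=(H+\lambda I)^{-1}$. Let $\hat f^{(-t)}$ be trained on all samples except the one at time $t$, so that the windows overlapping $X_t$ stay in the training set. The two usual estimates are
$$\mathrm{LOO}=\frac1n\sum_{t}\big(y_t-\hat f^{(-t)}(X_t)\big)^2=\frac1n\sum_t\Big(\frac{\alpha_t}{M_{tt}}\Big)^2,\qquad \mathrm{GCV}=\frac{n\|\alpha\|^2}{(\operatorname{Tr}M)^2}.$$

**Theorem 2 (Consistency of cross-validation).** *Under the conditions of Theorem 1, both $\mathrm{LOO}$ and $\mathrm{GCV}$ equal $R+\sigma^2+o_{\mathbb P}(1)$.*

### 2.4 The linear scale

**Theorem 3 (No deterministic curve at $n\asymp d$).** *Let Assumption 1 hold at level 1. Let $\mathcal T=\{1,\dots,n\}$ with $n/d\to\psi_0\in(0,\infty)$. Take noiseless labels and $f(u)=d^{-1/2}\sum_i(-1)^iu_i$. Then there is $c>0$ such that, for every $c'>0$,*
$$\liminf_{d\to\infty}\mathbb P(R\ge c)\ge\tfrac12,\qquad \liminf_{d\to\infty}\mathbb P(R\le c')>0 .$$

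The following picture, which the proofs do not rely on, explains the threshold. Translates of one monomial give delayed copies of one sequence. The features of degree $\ell$ thus form about $d^{\ell-1}$ channels with about $d$ lags each. A Fourier transform in time splits the regression into about $d$ frequency bands, each with $n/d$ samples and $p_\ell/d$ features. Every band has the same aspect ratio $\psi$, so the spectrum of the labels does not matter. For $n\asymp d$, each band has bounded size. A target that lives in a single band then does not benefit from averaging.

### 2.5 Outline of the proof

We first show that the high-degree part of $H$ acts as an additional ridge. This reduces KRR to polynomial ridge regression. We then delete a small random fraction of the samples, so that the rest split into about $\sqrt d$ independent blocks.

The main step is to leave out one block. With independent samples, leaving out a point produces a scalar quadratic form. Here it produces a large matrix $F_B$, which acts on residuals that depend on the same signs in an arbitrary way. We therefore need $F_B$ to be close to a multiple of the identity in *operator norm*. Proposition 1 proves this from the randomness of the other blocks. Its key input is Lemma 2, which shows that the features of two independent blocks are nearly orthogonal with respect to any fixed bounded bilinear form.

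## 3 Discussion and future work

For white binary inputs, overlap changes neither the learning curve of KRR nor the validity of cross-validation once $n$ exceeds $d$ by a polylogarithmic factor. We have not treated the range $d\ll n<d(\log d)^{C_0}$, or identified the limiting law of the error at $n\asymp d$. Coloured inputs and autoregressive feedback are also outside our model. The picture in Section 2.4 suggests that coloured inputs will give different curves in different frequency bands.

## References

[AZP24] A. Atanasov, J. Zavatone-Veth, C. Pehlevan. Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607, 2024.

[BCN94] P. Burman, E. Chow, D. Nolan. A cross-validatory method for dependent data. *Biometrika*, 1994.

[BDJ06] W. Bryc, A. Dembo, T. Jiang. Spectral measure of large random Hankel, Markov and Toeplitz matrices. *Ann. Probab.*, 2006.

[BHK18] C. Bergmeir, R. Hyndman, B. Koo. A note on the validity of cross-validation for evaluating autoregressive time series prediction. *Comput. Statist. Data Anal.*, 2018.

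[BLNH25] A. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. *STOC*, 2025.

[BlZ19] G. Blanchard, O. Zadorozhnyi. Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods. *Bernoulli*, 2019.

[BZ08] Z. Bai, W. Zhou. Large sample covariance matrices without independence structures in columns. *Statist. Sinica*, 2008.

[dlPG99] V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[EK18] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields*, 2018.

[GBGB21] D. Gauthier, E. Bollt, A. Griffith, W. Barbosa. Next generation reservoir computing. *Nature Communications*, 2021.

[GMMM21] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

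[HL22] H. Hu, Y. M. Lu. Sharp asymptotics of kernel ridge regression beyond the linear regime. arXiv:2205.06798, 2022.

[HP93] U. Haagerup, G. Pisier. Bounded linear operators between $C^*$-algebras. *Duke Math. J.*, 1993.

[Lou16] P. Loubaton. On the almost sure location of the singular values of certain Gaussian block-Hankel large random matrices. *J. Theoret. Probab.*, 2016.

[MH24] B. Moniri, H. Hassani. Asymptotics of linear regression with linearly dependent data. arXiv preprint, 2024.

[MHA25] M. Mallory, K. H. Huang, M. Austern. Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation. *COLT*, 2025.

[Mis22] T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425, 2022.

[MM21] T. Misiakiewicz, S. Mei. Learning with convolution and pooling operations in kernel methods. arXiv:2111.08308, 2021.

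[MMM22] S. Mei, T. Misiakiewicz, A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Appl. Comput. Harmon. Anal.*, 2022.

[MS24] T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[PBW26] L. Popa, S. Basu, M. T. Wells. Uncertainty quantification of next generation reservoir computing with applications to memory-driven dynamical systems. arXiv:2609.32169, 2026.

[Rud99] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.

[RX16] É. Ricard, Q. Xu. A noncommutative martingale convexity inequality. *Ann. Probab.*, 2016.

[XHM+22] L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu, J. Pennington. Precise learning curves and higher-order scalings for dot-product kernel regression. *NeurIPS*, 2022.

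[Yu94] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, 1994.

[ZT22] I. Ziemann, S. Tu. Learning with little mixing. *NeurIPS*, 2022.

## Appendix A. Notations and standard inequalities

We write $\|\cdot\|$ for the Euclidean and operator norms. Degrees are fixed. The sample size and all matrix dimensions are at most polynomial in $d$.

Shrinking a gap between consecutive times of $\mathcal T$ from more than $d$ to exactly $d$ preserves both the law of the windows and the relation of being separated. We may therefore assume that $\mathcal T$ has diameter at most $nd$.

For $T\subseteq\mathcal T$, set
$$\Phi_{k,T}=(Y_S(X_t))_{t\in T,\,|S|=k},\qquad \Psi_{k,T}=[\Phi_{0,T},\dots,\Phi_{k,T}].$$
We omit $T$ when $T=\mathcal T$, and omit $k$ when it is clear. With $x^U=\prod_{u\in U}x_u$, we have $Y_S(X_t)=x^{t+S}$ and $\mathbb E\,\Psi_T^\top\Psi_T=|T|\,I$.

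The *groups* of $T$ are its successive runs of $d$ elements in increasing order, the last run possibly shorter. Non-adjacent groups are separated.

For a random variable $V\ge0$ and a number $v$, we write $V\prec v$ if
$$\|V\|_{L^q}\le(q+\log d)^C\,v\qquad\text{for all }q\ge2\text{ and all large }d,$$
uniformly over the sets and matrices involved. This relation is preserved by sums, products, roots and conditional expectations. Taking $q\ge\log d$ shows that it is also preserved by maxima of polynomially many variables. It implies $V\le v\,\mathrm{polylog}(d)$ with probability tending to one.

We use four known facts.

**(F1) Hypercontractivity** [OD14, Theorems 9.21 and 9.22]. If $V\ge0$ is a polynomial of bounded degree in $x$, then $V\prec\mathbb EV$.

**(F2) Matrix chaos.** Let $(A_U)$ be deterministic matrices indexed by the $k$-subsets of a polynomial number of variables. For $0\le j\le k$, let $A^{[j]}$ be the block matrix with block rows indexed by $(k-j)$-sets $U_1$ and block columns indexed by $j$-sets $U_2$. Its $(U_1,U_2)$ block is $A_{U_1\cup U_2}$ if the two sets are disjoint, and zero otherwise. Then
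$$\Big\|\sum_Ux^UA_U\Big\|\prec\max_j\|A^{[j]}\|.$$
This is decoupling [dlPG99, Theorem 3.1.1] followed by the iterated noncommutative Khintchine inequality [HP93]; see also [BLNH25].

**(F3) Rudelson's inequality** [Rud99], in moment form. Let $N_i$ be polynomially many independent positive semidefinite matrices with $\|N_i\|\prec v$ and $\|\sum_i\mathbb EN_i\|\le b$. Then $\|\sum_i(N_i-\mathbb EN_i)\|\prec\sqrt{bv}+v$.

**(F4) Matrix martingales.** If $N_1,\dots,N_m$ are martingale differences with $\|N_i\|\prec v$, then $\|\sum_iN_i\|\prec v\sqrt m$. This follows by taking $q\ge\log d$ in the inequality $|\sum_iN_i|_q^2\le(q-1)\sum_i|N_i|_q^2$ of [RX16], where $|N|_q=(\mathbb E\operatorname{Tr}|N|^q)^{1/q}$.

## Appendix B. Polynomial features of overlapping windows

### B.1 Products with a fixed matrix

Fix $k\ge1$. Each translation class of $k$-subsets of $[d]$ has one representative $S$ with $\min S=1$. Let $\mathcal C$ be the set of representatives. The class of $S$ consists of the sets $S+i$ with $0\le i<r(S):=d+1-\max S$.

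Let $\Omega=\{2\pi j/N:0\le j<N\}$ with $N=(n+2)d$. For a matrix $Z$ with rows $(Z_S)_{|S|=k}$, define
$$\Gamma_Z(\omega)=\sum_{S\in\mathcal C}\Big\|\sum_{0\le i<r(S)}e^{\mathrm i\omega i}Z_{S+i}\Big\|^2=\sum_{S\in\mathcal C}\|Z^\top e_{S,\omega}\|^2 .$$
Here $e_{S,\omega}\in\mathbb C^{p_k}$ has entry $e^{\mathrm i\omega i}$ at $S+i$ and is zero outside the class. Hence $\sum_{S\in\mathcal C}\|e_{S,\omega}\|^2=p_k$.

**Lemma 1.** *For deterministic $Z$ and $|T|\le b$,*
$$\|\Phi_{k,T}Z\|\prec\max_{\omega\in\Omega}\Gamma_Z(\omega)^{1/2}+(b+d^{k-1})^{1/2}\|Z\|.$$
*In particular, $\|\Phi_{k,T}\|^2\prec b+d^k$.*

*Proof.* Write $\Phi_{k,T}Z=\sum_{|U|=k}x^UA_U$. Row $t$ of $A_U$ is $Z_{U-t}$ if $U-t\subseteq[d]$, and zero otherwise. We bound the matrices in (F2).

For $j=0$, we have $\|A^{[0]}\|^2=\|\sum_UA_U^\top A_U\|=|T|\,\|Z\|^2$.

For $j=k$, we have $\|A^{[k]}\|^2=\|\sum_UA_UA_U^\top\|$. The $(t,s)$ entry of this sum is
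$$\sum_{S\in\mathcal C}\ \sum_{i,i':\,t+i=s+i'}\langle Z_{S+i},Z_{S+i'}\rangle=\frac1N\sum_{\omega\in\Omega}e^{\mathrm i\omega(t-s)}\Gamma_Z(\omega),$$
because $|t+i-s-i'|<N$. The sum is thus a principal submatrix of a circulant matrix with eigenvalues $\Gamma_Z(\omega)$.

For $0<j<k$, apply $A^{[j]}$ to a vector $(v_{U_2})$. The output at $(U_1,t)$ is
$$\sum_{U_2}(Zv_{U_2})_{(U_1\cup U_2)-t},$$
and it has at most $d^j$ terms. Given $U_2$ and $S$, at most $k$ pairs $(U_1,t)$ satisfy $(U_1\cup U_2)-t=S$, since $\min U_2-t$ must lie in $S$. Cauchy–Schwarz gives $\|A^{[j]}\|^2\le k\,d^j\|Z\|^2$.

The last claim is the case $Z=I$, where $\Gamma_I\equiv p_k$. ∎

**Lemma 2 (Separated sets).** *Let $T,T'$ be separated, each of size at most $b\le d^k$. For any deterministic matrix $A$,*
$$\frac1{p_k}\big\|\Phi_{k,T}\,A\,\Phi_{k,T'}^\top\big\|\prec\|A\|\Big(\frac b{d^k}+\frac1d\Big)^{1/2}.$$

*Proof.* Condition on the windows of $T'$, and apply Lemma 1 to $Z=A\Phi_{T'}^\top$. The same lemma gives $\|Z\|\prec\|A\|d^{k/2}$. Moreover,
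$$\Gamma_Z(\omega)=\sum_{S\in\mathcal C}\|\Phi_{T'}A^\top e_{S,\omega}\|^2$$
is a nonnegative polynomial of degree at most $2k$, with mean at most $b\,p_k\|A\|^2$. By (F1), $\max_\omega\Gamma_Z(\omega)\prec b\,p_k\|A\|^2$. ∎

### B.2 Gram and covariance matrices

**Lemma 3 (Fewer samples than features).** *If $k\ge2$ and $|T|\le b\le d^k$, then*
$$\big\|\Phi_{k,T}\Phi_{k,T}^\top/p_k-I\big\|\prec d^{-1/4}+(b/d^k)^{1/2}.$$

*Proof.* Let $\Delta$ be the matrix inside the norm. Its diagonal is zero. Partition it according to the groups of $T$.

**Step 1. Equal or adjacent groups.** Let $J\subseteq T$ have at most $2d$ elements, and let $\Delta_J$ be the corresponding principal submatrix. The quantity $p_k^4\,\mathbb E\operatorname{Tr}\Delta_J^4$ counts certain tuples $(t_a,S_a)_{a\in\mathbb Z/4}$ with $t_a\in J$ and $t_a\ne t_{a+1}$. A tuple is counted when the multigraph on $\mathbb Z$ with the $4k$ edges
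$$\{t_a+i,\ t_{a+1}+i\},\qquad i\in S_a,$$
has only even degrees.

There are no loops, so every component has at least two edges. Hence there are at most $2k$ components. Fix the $t_a$ and the pattern of coincidences among the endpoints, for which there are $O(1)$ choices. Then one index $i$ in each component determines all the others. Tuples with at most $2k-1$ components therefore number $O(d^4\cdot d^{2k-1})$.

If there are $2k$ components, each is a pair of parallel edges. These edges come from different values $a\ne a'$, so $|t_a-t_{a+1}|=|t_{a'}-t_{a'+1}|$. Only $O(d^3)$ quadruples satisfy such an equation. These tuples number $O(d^3\cdot d^{2k})$.

Altogether, $\mathbb E\operatorname{Tr}\Delta_J^4=O(d^{3-2k})=O(1/d)$. By (F1), $\|\Delta_J\|\prec d^{-1/4}$. The block-tridiagonal part of $\Delta$ has norm at most $3\max_J\|\Delta_J\|$, where $J$ ranges over groups and unions of two adjacent groups.

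**Step 2. Non-adjacent groups.** Colour each integer red or blue, independently and uniformly. Let $T_1$ be the union of the groups with a red index. Let $T_2$ be the union of the groups whose index $a$ has $a-1$, $a$ and $a+1$ all blue. These two sets are separated.

An ordered pair of groups lies in $T_1\times T_2$ with probability $1/16$ if their indices differ by at least two, and with probability zero otherwise. The remaining part of $\Delta$ is therefore $16$ times the average over colourings of $\Phi_{T_1}\Phi_{T_2}^\top/p_k$, padded with zeros. Apply Lemma 2 with $A=I$. ∎

**Lemma 4 (More samples than features).** *Let $k\ge1$, $|T|\le b$ and $b\ge d^k$. Then*
$$\big\|\Psi_{k,T}^\top\Psi_{k,T}-|T|\,I\big\|\prec(b\,d^k)^{1/2}.$$
*If $e_t=\phi(X_t)+\varepsilon_t$ with $\mathsf P_{\le k}\phi=0$, then*
$$\mathbb E\|\Psi_{k,T}^\top e_T\|^2\le\mathrm{polylog}(d)\cdot b\,d^k\,(1+\|\phi\|_{L^4}^2).$$

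*Proof.* Treat the odd and even groups separately, so that the groups $J$ in each family are independent. Lemma 1 gives $\|\Psi_J\|^2\prec d^k$, and the first claim follows from (F3).

For the second claim, the vectors $\Psi_J^\top e_J$ in one family are independent and centred. Each satisfies
$$\mathbb E\|\Psi_J^\top e_J\|^2\le(\mathbb E\|\Psi_J\|^4)^{1/2}(\mathbb E\|e_J\|^4)^{1/2}\le\mathrm{polylog}(d)\,d^k|J|\,(1+\|\phi\|_{L^4}^2).$$
Sum over $J$. ∎

### B.3 Leaving out one block

Fix $\ell\ge2$, and write $p=p_\ell$ and $\Phi_T=\Phi_{\ell,T}$. Let $\gamma>0$ be a small constant. From now on,
$$\tau=d^{-1/4+C\gamma},$$
where the absolute constant $C$ may increase from line to line. Thus $\tau$ absorbs logarithms and bounded powers of $d^\gamma$. We take $\gamma$ small enough that $\tau\le d^{-1/8}$ and $\tau^{1/2}d^\gamma\to0$ throughout.

Consider $m=O(\sqrt d)$ pairwise separated *blocks* $B\subseteq\mathcal T$, each of size at most $b=O(d^{\ell-1/2+\gamma})$. Let $\psi'=\sum_B|B|/p$, so that $\psi'=O(d^\gamma)$. For $z\asymp1$, set
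$$G=\Big(zI+\frac1p\sum_B\Phi_B^\top\Phi_B\Big)^{-1},\qquad F_B=\frac1p\Phi_BG_B\Phi_B^\top ,$$
where $G_B$ is defined like $G$ with block $B$ omitted. The Woodbury identity gives
$$0\preceq G_B-G\preceq \frac1pG_B\Phi_B^\top\Phi_BG_B,\qquad \Phi_BG=(I+F_B)^{-1}\Phi_BG_B. \tag{3}$$

**Proposition 1.** *Let $g>0$ solve $zg+\psi'g/(1+g)=1$. Then $\max_B\|F_B-gI\|\prec\tau$.*

*Proof.* Let $\bar G=\mathbb EG$ and $\bar F_B=\Phi_B\bar G\Phi_B^\top/p$.

**Step 1. Replacing $G_B$ by a deterministic matrix.** Fix $B$. For $B'\ne B$, let $G_{BB'}$ omit both blocks. By (3), applied without block $B$,
$$\Big\|\frac1p\Phi_B(G_{BB'}-G_B)\Phi_B^\top\Big\|\le\Big\|\frac1p\Phi_{B'}G_{BB'}\Phi_B^\top\Big\|^2\prec d^{-1/2+\gamma}. \tag{4}$$
The last bound is Lemma 2, applied conditionally on $G_{BB'}$. This matrix is independent of both blocks and has norm at most $1/z$.

Now condition on block $B$, and reveal the other blocks one at a time. Since $G_{BB'}$ does not depend on $B'$, the bound (4) controls the increment at $B'$ of the Doob martingale of $F_B$. By (F4),
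$$\big\|F_B-\Phi_B(\mathbb EG_B)\Phi_B^\top/p\big\|\prec\sqrt m\,d^{-1/2+\gamma}=O(\tau).$$
Taking expectations in (3) gives
$$\|\mathbb EG_B-\bar G\|\le \frac b{z^2p}=O(\tau). \tag{5}$$
Together with Lemma 1, these bounds give $\|F_B-\bar F_B\|\prec\tau$.

**Step 2. An equation for $\bar G$.** By (3),
$$I=zG+\frac1p\sum_B\Phi_B^\top(I+F_B)^{-1}\Phi_BG_B. \tag{6}$$
For a deterministic unit vector $u$, the polynomial $\|\Phi_Bu\|^2$ has mean $|B|$. Also, $G_B$ is bounded and independent of $\Phi_B$. Hence (F1) and Hölder's inequality give, for unit vectors $u,v$ and any $V\prec\tau$,
$$\mathbb E\big[V\,\|\Phi_Bu\|\,\|\Phi_BG_Bv\|\big]+\mathbb E\big[V\,\|\Phi_Bu\|^2\big]=O(\tau|B|). \tag{7}$$

Take expectations in (6). By Step 1 and (7), replacing $F_B$ by $\bar F_B$ costs $O(\tau)$ in operator norm. The matrix $\bar F_B$ depends only on block $B$, so the expectation then factorizes. Using (5), we obtain
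$$\|(zI+W)\bar G-I\|=O(\tau),\qquad W:=\frac1p\sum_B\mathbb E\big[\Phi_B^\top(I+\bar F_B)^{-1}\Phi_B\big]. \tag{8}$$

**Step 3. The solution is close to a scalar.** Let $g_-\le g_+$ be the extreme eigenvalues of $\bar G$. Both lie in $[0,1/z]$. Lemma 3 gives $\|\Phi_B\Phi_B^\top/p-I\|\prec\tau$. The spectrum of $\bar F_B$ is therefore within a distance $V\prec\tau$ of $[g_-,g_+]$. By (7), every unit vector $v$ satisfies
$$\frac{\psi'}{1+g_+}-O(\tau)\le v^\top Wv\le\frac{\psi'}{1+g_-}+O(\tau).$$
Test (8) on unit eigenvectors of $\bar G$ for $g_+$ and for $g_-$. This gives
$$zg_++\frac{\psi'g_+}{1+g_+}\le1+O(\tau),\qquad zg_-+\frac{\psi'g_-}{1+g_-}\ge1-O(\tau).$$
The function $s\mapsto zs+\psi's/(1+s)$ has derivative at least $z$ and equals $1$ at $g$. Hence
$$g-O(\tau)\le g_-\le g_+\le g+O(\tau).$$
It follows that $\|\bar F_B-gI\|\prec\tau$, and Step 1 completes the proof. ∎

## Appendix C. Proofs of Theorems 1 and 2

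### C.1 Reduction to polynomial ridge regression

Write $h(\langle u,v\rangle/d)=\sum_S\xi_{|S|}Y_S(u)Y_S(v)$.

**Lemma 5.** *Let Assumption 1 hold at level $k\ge1$, and let $n\le d^{k+1}$. Then $p_i\xi_i=a_i+O(1/d)$ for $i\le k$, and $0\le\xi_i=O(d^{-k-1})$ uniformly in $i>k$. With $\Lambda=\operatorname{diag}(\xi_{|S|})_{|S|\le k}$,*
$$H+\lambda I=\Psi_k\Lambda\Psi_k^\top+\zeta_kI+E,\qquad \|E\|\prec d^{-1/4}+(n/d^{k+1})^{1/2}.$$

*Proof.* Let $Q_i(u,v)=p_i^{-1}\sum_{|S|=i}Y_S(u)Y_S(v)$. Draw $j$ independent uniform indices from $[d]$, and let $U$ be the set of those that appear an odd number of times. Then
$$(\langle u,v\rangle/d)^j=\sum_{i\le j}\mathbb P(|U|=i)\,Q_i(u,v).$$
For fixed $j$, we have $\mathbb P(|U|=j)=1-O(1/d)$.

Put $D=4k+4$, and split the power series as $h=h_{<D}+h_{\ge D}$. The first kernel equals $\sum_{i<D}\mu_iQ_i$, with $\mu_i=a_i+O(1/d)$. Since $|h_{\ge D}(s)|\le h(1)|s|^D$, every eigenvalue of the second kernel is $O(d^{-D/2})$. This proves the claims about $\xi_i$.

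For $t\ne s$, we have $\mathbb E\langle X_t,X_s\rangle^2=d$, so $|\langle X_t,X_s\rangle|\prec\sqrt d$ by (F1). The Gram matrix of $h_{\ge D}$ therefore differs from $h_{\ge D}(1)I$ by a matrix of norm $\prec nd^{-D/2}$. For $i\le k$, replacing $\mu_i/p_i$ by $\xi_i$ costs $O(nd^{k-D/2})=O(1/d)$. For $k<i<D$, apply Lemma 3 to the Gram matrix of $Q_i$. ∎

Suppose now that $n\le d^{k+1-\gamma}$. Write $\Psi=\Psi_k$ and $\zeta=\zeta_k$. With probability tending to one, $H+\lambda I\succeq\zeta I/2$. Thus $\|M\|=O(1)$ on this event, and $\|\alpha\|^2=O_{\mathbb P}(n)$. It follows that
$$\|\mathsf P_{>k}\hat f\|_{L^2}^2\le\max_{i>k}\xi_i\cdot\alpha^\top(H-\Psi\Lambda\Psi^\top)\alpha=O_{\mathbb P}(n/d^{k+1})=o_{\mathbb P}(1). \tag{9}$$
The coefficient vector of $\mathsf P_{\le k}\hat f$ is $w=\Lambda\Psi^\top\alpha$, and
$$\zeta\alpha=y-\Psi w-E\alpha. \tag{10}$$
Set $\mathsf A=\Psi^\top\Psi+\zeta\Lambda^{-1}$. Multiplying (10) by $\Psi^\top$ shows that, for any vector $w^\circ$,
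$$\mathsf A(w-w^\circ)=\Psi^\top(y-\Psi w^\circ)-\zeta\Lambda^{-1}w^\circ-\Psi^\top E\alpha. \tag{11}$$

We take $\gamma<\delta$. By passing to subsequences, it suffices to treat three cases.

- If $\ell=1$ or $\psi>d^\gamma$, we use Appendix C.2 with $k=\ell$.
- If $\ell\ge2$ and $\psi<d^{-\gamma}$, we use Appendix C.2 with $k=\ell-1$.
- If $\ell\ge2$ and $d^{-\gamma}\le\psi\le d^\gamma$, we use Appendix C.3 with $k=\ell$.

In each case we prove Theorem 1. We also produce a number $r\asymp1$ and a random vector $\pi\in\mathbb R^{\mathcal T}$ such that
$$\frac{\|\pi\|^2}n=\mathcal E_*+o_{\mathbb P}(1),\qquad\|\alpha-r\pi\|^2=o_{\mathbb P}(n),\qquad\sum_t(M_{tt}-r)^2(1+\pi_t^2)=o_{\mathbb P}(n). \tag{12}$$
These relations imply Theorem 2. Indeed, $M_{tt}\ge1/(h(1)+\lambda)$, so (12) gives $\sum_t(\alpha_t/M_{tt}-\pi_t)^2=o_{\mathbb P}(n)$. It also gives $\operatorname{Tr}M/n=r+o_{\mathbb P}(1)$ and $\|\alpha\|^2/n=r^2\mathcal E_*+o_{\mathbb P}(1)$.

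### C.2 Between two critical scales

In the first two cases, $\psi\to\infty$ or $\psi\to0$. By (1), $\theta\to1$ or $\theta\to0$ respectively, and $\theta^2/\psi\to0$. Hence
$$\mathcal E_*=\|\mathsf P_{>k}f\|_{L^2}^2+\sigma^2+o(1).$$
The ratio $n/d^k$ dominates the logarithmic factors in Lemma 4. When $k=\ell=1$, this requirement determines $C_0$. Thus $\|\Psi^\top\Psi/n-I\|=o_{\mathbb P}(1)$.

Let $w^\circ$ be the coefficient vector of $\mathsf P_{\le k}f$, and let $\pi=y-\Psi w^\circ$. By hypercontractivity, $\|\mathsf P_{>k}f\|_{L^4}=O(1)$. Lemma 4 then gives $\|\Psi^\top\pi\|=o_{\mathbb P}(n)$. Also, $\|\Lambda^{-1}\|=O(d^k)=o(n)$. By (11), $\|w-w^\circ\|=o_{\mathbb P}(1)$. Together with (9), this proves Theorem 1.

For (12), take $r=1/\zeta$. The first relation holds because $\operatorname{Var}(\|\pi\|^2)=O(nd)$. The second follows from (10).

For the third, note that $M$ is within $O(\|E\|)$ of $(\Psi\Lambda\Psi^\top+\zeta I)^{-1}$. The latter differs from $rI$ by a matrix of bounded norm and rank $o(n)$. Thus $\sum_t(M_{tt}-r)^2=o_{\mathbb P}(n)$. The $M_{tt}$ are bounded and $\sum_t\pi_t^4=O_{\mathbb P}(n)$, so Cauchy–Schwarz concludes. ∎

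### C.3 At a critical scale

Write $\Psi=[\Psi_-,\Phi]$, where $\Psi_-=\Psi_{\ell-1}$ and $\Phi=\Phi_\ell$. Let $w_-$ and $\beta$ be the coefficient vectors of $\mathsf P_{<\ell}f$ and $\mathsf P_\ell f$, and put $\tilde y=y-\Psi_-w_-$. We write $V\approx V'$ if $V-V'=O_{\mathbb P}(\tau)$. Lemmas 1 and 4 give
$$\|\Phi\|^2\prec n\,d^\gamma,\qquad\|\Psi_-^\top\Psi_-/n-I\|=o_{\mathbb P}(1). \tag{13}$$

Multiplying $\psi$ and $z$ by factors $1+o(1)$ changes $\mathcal E_*$ by $o(1)$. To see this, put $s=\theta/(1-\theta)$. Then (1) reads $\psi=s/(1+s)+zs$, and $\partial\log\psi/\partial\log s\ge z/(1+z)$. Hence $\theta$ changes by $o(1)$. The claim follows because
$$\frac{\theta^2}\psi=\frac{\theta(1-\theta)}{1-\theta+z}\le\frac1{1+z}. \tag{14}$$
We may therefore redefine $z:=\zeta/(p\,\xi_\ell)$.

For $T\subseteq\mathcal T$, consider the ridge estimator
$$\beta_T=(\Phi_T^\top\Phi_T+zpI)^{-1}\Phi_T^\top\tilde y_T .$$
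Comparing its objective with the objective at zero gives
$$\|\tilde y_T-\Phi_T\beta_T\|^2+zp\|\beta_T\|^2\le\|\tilde y\|^2=O_{\mathbb P}(n), \tag{15}$$
simultaneously for all $T$. For $T'\subseteq T$, the normal equations give
$$\beta_T-\beta_{T'}=(\Phi_{T'}^\top\Phi_{T'}+zpI)^{-1}\Phi_{T\setminus T'}^\top(\tilde y-\Phi\beta_T)_{T\setminus T'}. \tag{16}$$

**Step 1. Creating independent blocks.** Let $b=\lfloor n/\sqrt d\rfloor$. Since $\ell\ge2$, we have $d/b\le d^{\ell-1}/b=O(d^{-1/2+\gamma})$.

Draw $o$ uniformly from $[b]$, independently of the data. Delete the times whose rank in $\mathcal T$ is congruent to one of $o+1,\dots,o+d$ modulo $b$. The remaining set $\mathcal T'$ is a union of $O(\sqrt d)$ pairwise separated blocks of size at most $b$. It has $n'=n(1-O(\tau))$ elements.

Let $\rho=\tilde y-\Phi\beta_{\mathcal T}$, which does not depend on $o$. Each time is deleted with probability $d/b$. By (15), $\|\rho_{\mathcal T\setminus\mathcal T'}\|=O_{\mathbb P}(\tau\sqrt n)$.

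Put $\hat\beta=\beta_{\mathcal T'}$. Let $\rho'$ equal $\tilde y-\Phi\hat\beta$ on $\mathcal T'$ and zero elsewhere. By (16) and (13),
$$\|\beta_{\mathcal T}-\hat\beta\|\approx0,\qquad\|\rho-\rho'\|/\sqrt n\approx0. \tag{17}$$

Steps 2 and 3 are conditional on $o$, with bounds uniform in $o$. Let $\psi'=n'/p$, and let $g$ be as in Proposition 1. Put $\theta=1-zg$. Then
$$\frac g{1+g}=\frac\theta{\psi'},\qquad\frac{\psi'}{z(1+g)}=\frac\theta{1-\theta}, \tag{18}$$
and $\theta$ solves (1) with $\psi'$ in place of $\psi$.

**Step 2. Held-out residuals.** For each block, let
$$\beta_{(B)}=\beta_{\mathcal T'\setminus B},\qquad \pi_B=\tilde y_B-\Phi_B\beta_{(B)}.$$
Let $\pi$ collect the vectors $\pi_B$, with zeros outside $\mathcal T'$. By (16), $\hat\beta-\beta_{(B)}=G_B\Phi_B^\top\rho'_B/p$. Therefore $\pi_B=(I+F_B)\rho'_B$, and Proposition 1 gives
$$\|\pi-(1+g)\rho'\|/\sqrt n\approx0. \tag{19}$$
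By Lemma 3, $\max_B\|\Phi_B\|^2=O_{\mathbb P}(p)$. The same identity thus gives $\sum_B\|\hat\beta-\beta_{(B)}\|^2=O_{\mathbb P}(d^\gamma)$. By Cauchy–Schwarz,
$$\sum_B\frac{|B|}{n'}\|\hat\beta-\beta_{(B)}\|\approx0. \tag{20}$$

The data in $B$ are independent of $\beta_{(B)}$. Put $\nu^2=\|\mathsf P_{>\ell}f\|_{L^2}^2+\sigma^2$. Given $\beta_{(B)}$, the sums
$$\|\pi_B\|^2,\qquad\langle\pi_B,\Phi_B\beta\rangle,\qquad\langle\pi_B,\Phi_B\beta_{(B)}\rangle$$
have means equal to $|B|$ times, respectively,
$$\|\beta-\beta_{(B)}\|^2+\nu^2,\qquad\langle\beta-\beta_{(B)},\beta\rangle,\qquad\langle\beta-\beta_{(B)},\beta_{(B)}\rangle .$$
Summands at distance at least $d$ are conditionally independent. By Assumption 2 and hypercontractivity, each sum has conditional standard deviation $O(\sqrt{bd})\,(1+\|\beta_{(B)}\|^2)$.

Divide each deviation by $1+\|\beta_{(B)}\|^2$, sum over $B$, and apply Markov's inequality. Then use (15) and (20). With $\hat{\mathcal E}=\|\beta-\hat\beta\|^2+\nu^2$, we obtain
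$$\frac{\|\pi\|^2}{n'}\approx\hat{\mathcal E},\qquad\frac{\langle\pi,\Phi\beta\rangle}{n'}\approx\langle\beta-\hat\beta,\beta\rangle,\qquad\frac1{n'}\sum_B\langle\pi_B,\Phi_B\beta_{(B)}\rangle\approx\langle\beta-\hat\beta,\hat\beta\rangle. \tag{21}$$

The function that generates $\pi_B$ is orthogonal to all degrees below $\ell$. Apply Lemma 4 conditionally in each block, with $k=\ell-1$, and argue in the same way. Doing likewise for the fourth moments gives
$$\|\Psi_-^\top\pi\|/n\approx0,\qquad\sum_t\pi_t^4=O_{\mathbb P}(nd^{2\gamma}). \tag{22}$$

**Step 3. Solving for the error.** The normal equation is $zp\hat\beta=\Phi^\top\rho'$. Take its inner product with $\beta$, and use (18), (19) and (21):
$$\langle\hat\beta,\beta\rangle\approx\frac\theta{1-\theta}\langle\beta-\hat\beta,\beta\rangle .$$
Hence $\langle\hat\beta,\beta\rangle\approx\theta\|\beta\|^2$.

Next take its inner product with $\hat\beta$. Since $\Phi_B\hat\beta=\Phi_B\beta_{(B)}+\pi_B-\rho'_B$, the same relations give
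$$\|\hat\beta\|^2\approx\frac\theta{1-\theta}\Big(\langle\beta-\hat\beta,\hat\beta\rangle+\frac\theta{\psi'}\hat{\mathcal E}\Big).$$
Hence $\|\hat\beta\|^2\approx\theta^2\|\beta\|^2+(\theta^2/\psi')\hat{\mathcal E}$. Expanding the definition of $\hat{\mathcal E}$ now yields
$$\hat{\mathcal E}\approx(1-\theta)^2\|\beta\|^2+\nu^2+\frac{\theta^2}{\psi'}\hat{\mathcal E}.$$
By (14), $\hat{\mathcal E}=\mathcal E_*+o_{\mathbb P}(1)$.

**Step 4. Returning to KRR.** We first bound $\mathsf A^{-1}$. Suppose $v=(v_-,v_\ell)$ satisfies $v^\top\mathsf Av=n$. Then $\|v_\ell\|^2\le\psi/z$ and $\|\Psi_-v_-\|\le\sqrt n+\|\Phi\|\|v_\ell\|$. By (13), $\|\mathsf A^{-1}\|=O_{\mathbb P}(d^{3\gamma}/n)$.

Apply (11) with $w^\circ=(w_-,\beta_{\mathcal T})$, so that $y-\Psi w^\circ=\rho$. The degree-$\ell$ component of $\Psi^\top\rho-\zeta\Lambda^{-1}w^\circ$ is $\Phi^\top\rho-zp\beta_{\mathcal T}=0$. The other component has norm at most $\|\Psi_-^\top\rho\|+O(d^{\ell-1})$. This is $O_{\mathbb P}(\tau n)$ by (17), (19) and (22). Lemma 5 also gives $\|\Psi^\top E\alpha\|=O_{\mathbb P}(\tau n)$.

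Thus $\|w-w^\circ\|\approx0$. By (9) and (17), $R+\sigma^2=\hat{\mathcal E}+o_{\mathbb P}(1)$. This proves Theorem 1.

**Step 5. Checking (12).** Take $r=1/(\zeta(1+g))$, which is of order one because $g\le1/z$. The first relation follows from (21) and Step 3. The second follows from (10), (13), (17), (19) and Step 4.

For the third, let $\Phi'$ be $\Phi$ with the deleted rows set to zero, and let
$$M'=(\xi_\ell\Phi'\Phi'^\top+\zeta I)^{-1}=\zeta^{-1}\big(I-\Phi'G\Phi'^\top/p\big).$$
By (3), the diagonal block of $M'$ at $B$ is $\zeta^{-1}(I+F_B)^{-1}$. By Proposition 1, all these blocks are within $O_{\mathbb P}(\tau)$ of $rI$.

By Lemma 5, $M-M'$ is the sum of two matrices. One has norm $O_{\mathbb P}(\tau)$. The other has bounded norm and rank at most $O(d^{\ell-1})+2(n-n')=O(\tau n)$. Therefore $\sum_t(M_{tt}-r)^2=O_{\mathbb P}(\tau n)$. By (22) and Cauchy–Schwarz, the last sum in (12) is $O_{\mathbb P}(n\tau^{1/2}d^\gamma)=o_{\mathbb P}(n)$. ∎

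## Appendix D. Proof of Theorem 3

Appendix C.1 applies with $k=1$, since it needs no lower bound on $n$. Write $\Psi=[\mathbf 1,\Phi]$ and $z=\zeta/(d\,\xi_1)\asymp1$. Let $\beta_i=(-1)^i/\sqrt d$ and $\bar\beta=(0,\beta)$, so that $y=\Psi\bar\beta$. Put $v=w-\bar\beta=(v_0,v_1)$. By (9), (11) and Lemma 5,
$$R=\|v\|^2+o_{\mathbb P}(1),\qquad\mathsf Av=-zd\,\bar\beta-\Psi^\top E\alpha,\qquad\|E\alpha\|=o_{\mathbb P}(\sqrt d). \tag{23}$$

**Step 1. The error is bounded below with probability $1/2$.** We have
$$\frac1{\|\Phi\beta\|^2+zd}\le\bar\beta^\top\mathsf A^{-1}\bar\beta\le\frac1{zd},\qquad\|\mathsf A^{-1/2}\Psi^\top\|\le1 .$$
By (23),
$$\|v\|\ge|\langle\bar\beta,v\rangle|\ge\frac{zd}{\|\Phi\beta\|^2+zd}-o_{\mathbb P}(1).$$
Since $\mathbb E\|\Phi\beta\|^2=n$, Markov's inequality gives $\|\Phi\beta\|^2\le2n$ with probability at least $1/2$. This proves the first claim.

**Step 2. The error is small with positive probability.** Fix $K>0$, and let $n_0=2\lfloor n/2\rfloor$. Let $\mathcal G_K$ be the event that, for all $i\in[d]$,
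$$\Big|\sum_{u=i+1}^{i+n}x_u\Big|\le\sqrt d,\qquad\Big|\sum_{u=i+1}^{i+n_0}(-1)^ux_u-K\sqrt d\Big|\le\sqrt d .$$
The partial sums of $x_u$ and of $(-1)^ux_u$ are the sum and the difference of two independent walks, one on the even sites and one on the odd sites. By Donsker's theorem, their rescalings converge jointly to independent Brownian motions. With positive probability, these stay within $1/3$ of the lines of slope $0$ and $K/\psi_0$ on $[0,\psi_0+2]$. Hence $\liminf\mathbb P(\mathcal G_K)>0$.

Let $s_t=(-1)^t$ for $t\le n_0$, and $s_t=0$ otherwise. Then $\langle s,\mathbf 1\rangle=0$. On $\mathcal G_K$,
$$\|\Phi^\top s-Kd\,\beta\|\le d,\qquad\|\Phi^\top\mathbf 1\|\le d .$$
Put $Q=v^\top\mathsf Av$, so that $\|\Psi v\|^2\le Q$ and $zd\|v_1\|^2\le Q$. On $\mathcal G_K$,
$$Kd\,|\langle\beta,v_1\rangle|\le|\langle s,\Psi v\rangle|+d\|v_1\|\le\big(\sqrt n+\sqrt{d/z}\big)\sqrt Q .$$
By (23), $Q\le zd\,|\langle\beta,v_1\rangle|+\sqrt Q\,\|E\alpha\|$. Combining the two bounds gives
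$$\sqrt{Q/d}\le C/K+o_{\mathbb P}(1),$$
where $C$ does not depend on $K$. This bounds $\|v_1\|$. For the constant term,
$$n|v_0|=\big|\langle\mathbf 1,\Psi v\rangle-\langle\Phi^\top\mathbf 1,v_1\rangle\big|\le\sqrt{nQ}+d\|v_1\|.$$
Thus $R\le C'/K^2+o_{\mathbb P}(1)$ on $\mathcal G_K$, with $C'$ independent of $K$. Choosing $K$ with $C'/K^2<c'$ completes the proof. ∎
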